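# Limits of landmarking supermodels under independent censoring with non-Markov covariates

Claude

*Autonomous unpublished manuscript*

## Summary

A landmarking supermodel sees a time-dependent covariate at $Q$ landmarks per subject. We study what such data reveal about the uncensored population when the covariate need not be Markovian. The event hazard is bounded, and censoring is independent given the covariate path, with a hazard that is a known, smooth, nonconstant function of the current covariate value. The future conditional hazard is then not identified for any fixed $Q$. For uniform landmarks and unrestricted paths, the largest discrepancy between indistinguishable hazards is given exactly by the best relative approximation of the exponential function by polynomials of degree less than $Q$.

For the survival probability, we find the minimax risk up to a factor $n^{o(1)}$ for every distribution of an independently drawn number of landmarks. Data-dependent placement gains at most such a factor. With equally many landmarks for all subjects, the threshold for root-$n$ estimation is $\log n/(2\log\log n)$. The 2 becomes 3 for covariates with the regularity of a diffusion, and 4 for jump processes with bounded intensity. In contrast, a Poisson number of landmarks with any positive mean suffices. For visits separated by gamma gaps with shape $a\ge1$ and diffusion regularity, the minimax rate is $n^{-1/2}$ if $a<3$ and $n^{-3/(2a)+o(1)}$ otherwise.

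*Some key words:* Counting process; Independent censoring; Landmarking; Minimax lower bound; Partial identification; Polynomial approximation.

## 1. Introduction

Landmarking produces dynamic predictions without a model for the evolution of the covariates. The covariate is frozen at a landmark time, later events are regressed on the frozen value, and a supermodel pools these regressions over landmarks (Van Houwelingen, 2007). Sandqvist (2026) gives a nonparametric version in which a fixed number $Q$ of landmarks is drawn uniformly for each subject and boosted trees are fitted to the stacked data. No Markov assumption is made. The target is the future conditional hazard among subjects who remain under observation, and Remark 1 of that paper appeals to independent filtering to pass to the uncensored population. The paper also asks whether non-uniform or data-dependent landmarks could do better.

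Independence of censoring is a property relative to a filtration (Andersen et al., 1993). The passage to the uncensored population is valid if independence holds in each landmark filtration, where the covariate is frozen. With time-dependent covariates, however, it is customarily assumed in the full filtration, so that a patient may drop out because of their present condition. It is well known that this form of independence can be lost when covariate information is discarded. The standard remedy is inverse probability of censoring weighting (Robins & Finkelstein, 2000); see Wang et al. (2026) for a recent use in dynamic prediction. But the weight depends on the whole covariate path. The path is absent from the landmarking super dataset, and it is never recorded when covariates are measured only at visits.

Related difficulties are known in qualitative form. Zhang et al. (2011) explain that sequential randomization in continuous time need not survive discrete observation, and give a Markov condition under which it does. Zhu & Wang (2023) discuss the inability of sparse functional data to determine the law of a process. In a different model, Davezies et al. (2021) use moment problems and polynomial approximation to bound average effects in short logit panels. We know of no earlier sharp identification bound or minimax rate for the present problem.

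In this paper, we show that consistency with fixed $Q$ cannot be extended to the uncensored population by any estimator, and we compute the worst-case discrepancy exactly. We then prove a lower bound that covers random numbers of landmarks and adaptive placement. It holds even when both hazards are known functions of the current covariate value. For the survival probability, it is attained up to a factor $n^{o(1)}$ under both uniform landmarks and renewal visits.

Several tools are borrowed. The duality between moment matching and polynomial approximation is familiar from functional estimation (Lepski et al., 1999; Wu & Yang, 2016). Symmetrization and hiding information in a parity are standard in query complexity (Nisan & Szegedy, 1994). Our weights adapt unbiased Monte Carlo methods, namely the Poisson estimator (Wagner, 1987; Beskos et al., 2006) and expansions with coefficients frozen at random times (Bally & Kohatsu-Higa, 2015; Fearnhead et al., 2017). The contribution is the exact identification bound, the lower bounds, and the proof that weights of this kind attain them.

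## 2. Setting and proposed method

### 2.1. Model specification

We observe $n$ independent and identically distributed subjects on $[0,1]$. The covariate $W$ is a càdlàg process in $[0,1]^p$. Given its path, the event time $\tau$ and the censoring time $\tau_c$ are independent, with hazards $\alpha(t)$ and $c\{W(t)\}$. Here $\alpha(t)$ is a measurable function of $t$ and the path up to $t$. Censoring is therefore independent in the full filtration.

**Assumption 1 (Hazards).** The event hazard takes values in $[\Lambda_L,\Lambda_U]$, where $0<\Lambda_L<\Lambda_U<\infty$. The function $c:[0,1]^p\to[0,\infty)$ is continuously differentiable, and $\gamma=\max c-\min c>0$.

Except in Proposition 1, $c$ is fixed and known. A *model* consists of a law for $W$ and a hazard $\alpha$, and $\mathcal M$ is the set of models satisfying Assumption 1.

Let $X=\min(\tau,\tau_c,1)$ and $Y(t)=1(X\ge t)$, and let $N$ and $N_c$ count observed events and observed censorings. Write $Y^*(t)=1(\tau\ge t)$ and $A(t)=\int_0^t c\{W(u)\}\,du$. Then

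$$
E\{Y(t)\mid W\}=e^{-A(t)}E\{Y^*(t)\mid W\},\qquad E\{dN(t)\mid W\}=\alpha(t)E\{Y(t)\mid W\}\,dt. \tag{1}
$$

For a set $B$ of triples $(t,s,w)$, abbreviate $1_B(t,s)=1[\{t,s,W(s)\}\in B]$. The exposure measure $\mu^*$ and future conditional hazard $\lambda^*$ of the uncensored population are defined by

$$
\mu^*(B)=E\int_0^1\!\!\int_s^1 1_B(t,s)Y^*(t)\,dt\,ds,\qquad
\int_B\lambda^*d\mu^*=E\int_0^1\!\!\int_s^1 1_B(t,s)\alpha(t)Y^*(t)\,dt\,ds.
$$

Thus $\lambda^*(t,s,w)=E\{\alpha(t)\mid\tau\ge t,W(s)=w\}$. Replacing $Y^*$ by $Y$ gives the measure $\mu$ and hazard $\lambda$ of Sandqvist (2026), and $\mu\le\mu^*\le e^{\max c}\mu$. We study $\lambda^*$ and the simplest prediction, the survival probability

$$\psi=\Pr(\tau>1).$$

The norm of $L^1(\mu^*)$ is written $\|\cdot\|_{\mu^*,1}$, and $E_n$ denotes the average over subjects.

The data on a subject are $(N,N_c,Y)$, the baseline value $W(0)$, the landmarks $S_1,\dots,S_K$, and the values $W(S_q)$ for $S_q\le X$. The counts $K$ are drawn independently from a common distribution, independently of all paths, event times and censoring times. Put $\pi_k=\Pr(K\ge k)$.

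A *landmarking scheme* chooses the landmarks one at a time. Each choice may use external randomization and everything recorded so far on all subjects, including their counts and exit times. We single out two schemes whose landmarks are independent of $(W,\tau,\tau_c)$.

- In the *uniform scheme*, the $S_q$ are independent and uniform on $[0,1]$, given $K$. The scheme of Sandqvist (2026) has $K=Q$.
- In the *renewal scheme*, the $S_q$ are the epochs in $(0,1]$ of a renewal process started at zero, with known gap density $f$.

Path regularity is described by a pair $(\beta,\theta)$, where either $\theta=0$ and $0\le\beta\le1$, or $\theta=1$ and $\beta=0$.

**Assumption 2 (Path regularity).** For a given $L>0$, all $k\ge1$, all $0\le s_0<\dots<s_k\le1$ and all $1\le r\le2$,

$$
E\prod_{j=1}^k|W(s_j)-W(s_{j-1})|^r\le\prod_{j=1}^kL^r(s_j-s_{j-1})^{r\beta+\theta}.
$$

Let $\mathcal M(\beta,\theta)$ be the models satisfying both assumptions, and put $\nu=1+\beta+\theta$. If $L\ge p^{1/2}$, then $\mathcal M(0,0)=\mathcal M$. For suitable $L$, Assumption 2 holds in the following cases, the last two by successive conditioning.

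(a) The paths are $\beta$-Hölder with a common constant, and $\theta=0$.

(b) $W$ is an Itô process with bounded adapted coefficients, and $(\beta,\theta)=(1/2,0)$.

(c) $W$ is piecewise constant with bounded jump intensity, and $(\beta,\theta)=(0,1)$.

### 2.2. Estimation

By (1), the ideal weight at time $t$ is $e^{A(t)}$. We expand it around the weight obtained by carrying the last observation forward. Write $g(u)=c\{W(u)\}$. For $0=s_0<s_1<\dots<s_k<s_{k+1}=t$, let

$$
H_k(t;s_1,\dots,s_k)=\exp\Big\{\sum_{j=0}^kg(s_j)(s_{j+1}-s_j)\Big\}\prod_{j=1}^k\{g(s_j)-g(s_{j-1})\}.
$$

Set $H_k=0$ if $s_k\ge t$, and extend $H_k$ to unordered arguments by sorting them. With $\Delta_k=\{0<s_1<\dots<s_k<1\}$, we show in Section C that

$$
e^{A(t)}=\sum_{k=0}^\infty\int_{\Delta_k}H_k(t;s)\,ds, \tag{2}
$$

where the term $k=0$ is $e^{g(0)t}$. The $k$th term can be estimated without bias from $k$ landmarks.

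For the uniform scheme, define

$$
\omega^{(j)}(t)=\sum_{k=0}^{K-j}\frac{H_k(t;S_{j+1},\dots,S_{j+k})}{k!\,\pi_{j+k}}\quad(j=0,1),\qquad \hat\psi=E_n\{Y(1)\omega^{(0)}(1)\}.
$$

Both weights are observable when $Y(t)=1$. The weight $\omega^{(1)}$ reserves $S_1$ as the landmark for prediction. Given a finite partition $\mathcal P$ of the domain of $\lambda^*$, the weighted occurrences and exposures are

$$
\hat O(B)=E_n\int_{S_1}^11_B(t,S_1)\omega^{(1)}(t)\,dN(t),\qquad
\hat E(B)=E_n\int_{S_1}^11_B(t,S_1)\omega^{(1)}(t)Y(t)\,dt.
$$

Subjects with $K=0$ contribute zero. On $B\in\mathcal P$, let $\hat\lambda$ be $\hat O(B)/\hat E(B)$ truncated to $[\Lambda_L,\Lambda_U]$ if $\hat E(B)>0$, and let it be $\Lambda_L$ otherwise.

For the renewal scheme, put $S_0=0$ and use

$$
\hat\psi=E_n\{Y(1)\omega\},\qquad \omega=\sum_{k=0}^K\frac{H_k(1;S_1,\dots,S_k)}{\prod_{j=1}^kf(S_j-S_{j-1})}. \tag{3}
$$

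**Remark 1 (Positive weights).** These weights can be negative. If the landmarks form a Poisson process with rate $\rho$, the row for landmark $q$ may instead be given the weight $\prod_{q'\ne q:\,S_{q'}<t}\{1+g(S_{q'})/\rho\}$. This is the classical Poisson estimator of $e^{A(t)}$. It is positive, so it can be passed to boosting software as a case weight.

## 3. Large sample properties

### 3.1. Identification with a fixed number of landmarks

Call two models *$Q$-equivalent* if they give the same distribution of the data under the uniform scheme with $K=Q$. Such models have the same $\mu$ and $\lambda$. Define

$$
\varepsilon_Q(\gamma)=\min_{\deg\Pi<Q}\ \max_{0\le x\le\gamma}\big|1-e^{-x}\Pi(x)\big|,
$$

where the minimum is over real polynomials.

**Theorem 1 (Exact identification gap).** *Under Assumption 1, for every $Q\ge1$,*

$$
\sup\|\lambda_1^*-\lambda_0^*\|_{L^\infty(\mu)}=(\Lambda_U-\Lambda_L)\,\varepsilon_Q(\gamma),
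$$

*where the supremum is over pairs of $Q$-equivalent models in $\mathcal M$.*

By a theorem of Bernstein (see Meinardus, 1967), the error of best uniform approximation of $e^x$ on $[0,\gamma]$ by polynomials of degree less than $Q$ is $2(\gamma/4)^Qe^y/Q!$ for some $y\in[0,\gamma]$. Hence $\varepsilon_Q(\gamma)$ is within a factor $e^\gamma$ of $2(\gamma/4)^Q/Q!$. The gap shrinks quickly but never closes.

Stacking does not benefit from this shrinkage. Its population criterion $F\mapsto\int(F\lambda-e^F)\,d\mu$ is the same for all $Q$, and is determined by the distribution of the data with one landmark. Since $\varepsilon_1(\gamma)=\tanh(\gamma/2)$, any estimator whose limit is determined by this criterion has worst-case asymptotic bias for $\lambda^*$ of at least $\tfrac12(\Lambda_U-\Lambda_L)\tanh(\gamma/2)$ in supremum norm, however large $Q$ is.

### 3.2. Minimax risk

The main result is expressed through

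$$
r_n(x)=\max_{k\ge1}\ \frac{x^k}{(k!)^{\nu}}\Big\{1+\frac{n\pi_k}{(k!)^\theta}\Big\}^{-1/2}.
$$

The first factor is the size of the $k$th term of (2). The second reflects the expected number $n\pi_k$ of subjects with enough landmarks to estimate that term.

**Theorem 2 (Lower bound).** *There is a constant $C$, depending only on $c$, $L$, $\Lambda_L$ and $\Lambda_U$, such that for every $n$, every landmarking scheme and all estimators $\tilde\psi$ and $\tilde\lambda$,*

$$
\sup_{\mathcal M(\beta,\theta)}E|\tilde\psi-\psi|\ge r_n(1/C),\qquad
\sup_{\mathcal M(\beta,\theta)}E\|\tilde\lambda-\lambda^*\|_{\mu^*,1}\ge r_n(1/C).
$$

*If $K$ is bounded, two models in $\mathcal M(\beta,\theta)$ give the same distribution of the data but have different $\psi$ and different $\lambda^*$. These statements remain true on a subclass in which $\alpha$ is one known log-linear function of $W(t)$, and $W$ moves on a line segment and is of type (a), (b) or (c), with the corresponding $(\beta,\theta)$.*

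**Theorem 3 (Upper bound).** *Under the uniform scheme, the estimators of Section 2.2 satisfy, for every model in $\mathcal M(\beta,\theta)$,*

$$
E|\hat\psi-\psi|\le r_n(C),\qquad
E\|\hat\lambda-\lambda^*\|_{\mu^*,1}\le2\inf_\ell\|\ell-\lambda^*\|_{\mu^*,1}+r_{n/|\mathcal P|}(C).
$$

*The infimum is over functions that are constant on each cell of $\mathcal P$, and $C$ depends only on $c$, $L$ and $\Lambda_U$.*

For $C\ge1$, the index attaining $r_n(C)$ satisfies $C^k/k!\ge(1+n)^{-1/2}$, so it is $O(\log n/\log\log n)$. Consequently

$$
r_n(C)/r_n(1/C)\le\exp\{O(\log n/\log\log n)\}=n^{o(1)},
$$

uniformly in the distribution of $K$. For estimating $\psi$ with given counts, no non-uniform or data-dependent placement improves on uniform placement by more than this factor.

For a given scheme, let $R_n=\inf_{\tilde\psi}\sup_{\mathcal M(\beta,\theta)}E|\tilde\psi-\psi|$.

**Corollary 1 (Number of landmarks).** *Consider the uniform scheme.*

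*(i) If $K=Q\ge1$, then, with $C$ independent of $n$ and $Q$,*

$$
C^{-1}n^{-1/2}+C^{-Q}(Q!)^{-\nu}\le R_n\le Cn^{-1/2}+C^{Q}(Q!)^{-\nu}.
$$

*If $Q\sim y\log n/\log\log n$ with $y>0$, then $R_n\asymp n^{-1/2}$ for $y>1/(2\nu)$, and $R_n=n^{-y\nu+o(1)}$ for $y\le1/(2\nu)$.*

*(ii) If the distribution of $K$ is fixed, then $R_n\to0$ if and only if $K$ is unbounded. The same condition is necessary and sufficient for the existence of an estimator of $\lambda^*$ that is consistent in $L^1(\mu^*)$ for every model in $\mathcal M$.*

*(iii) If $K$ is Poisson with a fixed positive mean, then $R_n\asymp n^{-1/2}$.*

Clinical visits tend to be more regularly spaced than a Poisson process. The next result shows that enough regularity destroys the parametric rate. It includes gamma gaps with shape $a$.

**Theorem 4 (Renewal visits).** *Consider the renewal scheme, and suppose that $f(x)/x^{a-1}$ is bounded away from zero and infinity on $(0,1]$ for some $a\ge1$. Put $a^*=2+2\beta+\theta$. Then*

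$$
R_n\asymp n^{-1/2}\quad(a<a^*),\qquad R_n=n^{-\nu/(a+\theta)+o(1)}\quad(a\ge a^*).
$$

*The estimator (3), which does not use $\beta$, $\theta$ or $L$, attains these rates.*

Table 1 lists the thresholds. Diffusion and jump covariates share the critical shape 3, but their rates differ beyond it.

*Table 1. Thresholds for root-$n$ estimation of $\psi$. The critical $Q$ is in units of $\log n/\log\log n$, and rates are up to a factor $n^{o(1)}$.*

| Regularity | $(\beta,\theta)$ | Critical $Q$ | Critical shape $a^*$ | Rate for $a\ge a^*$ |
|---|---|---|---|---|
| Unrestricted | $(0,0)$ | $1/2$ | $2$ | $n^{-1/a}$ |
| Diffusion | $(1/2,0)$ | $1/3$ | $3$ | $n^{-3/(2a)}$ |
| Bounded jump intensity | $(0,1)$ | $1/4$ | $3$ | $n^{-2/(a+1)}$ |
| Lipschitz | $(1,0)$ | $1/4$ | $4$ | $n^{-2/a}$ |

Knowledge of $c$ strengthens the lower bounds but restricts the upper bounds. It can be replaced by a parametric model, even though the covariate is not measured at the censoring time. Let $\phi(w)=(1,w^{\mathrm T})^{\mathrm T}$.

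**Proposition 1 (Estimated censoring hazard).** *Suppose that Assumptions 1 and 2 hold with $\beta+\theta>0$, and that $c(w)=\exp\{\vartheta^{\mathrm T}\phi(w)\}$ for an unknown $\vartheta$ in a known compact set $\Theta$. Suppose that the eigenvalues of $\int_0^1E[\phi\{W(t)\}\phi\{W(t)\}^{\mathrm T}]\,dt$ are at least $\kappa>0$. Let the scheme be uniform with $\pi_2\ge\kappa$, or renewal as in Theorem 4. Then there is an estimator with $E|\hat\vartheta-\vartheta|=O(n^{-1/2})$, uniformly under these conditions. With sample splitting, the upper bounds in Theorems 3 and 4 continue to hold with different constants.*

## 4. Discussion

Landmarking with fixed $Q$ cannot accommodate both non-Markov covariates and censoring that depends on the current covariate value. If $c$ is constant, as in the simulations of Sandqvist (2026), then $\lambda=\lambda^*$ and the problem does not arise. If $W$ is Markov and $\alpha(t)$ depends only on $\{t,W(t)\}$, two uniform landmarks determine the transition kernels of the process killed at exit. They therefore determine $\int_{\Delta_k}E\{Y(1)H_k(1;s)\}\,ds$ for every $k$, and so identify $\psi$ through (2). Without the Markov property, no finite number is enough.

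When complete paths are available, the weights should be computed from them before the data are reduced to landmarks. When they are not, the landmarks of a subject must be used jointly, and it helps to let their number vary. Our lower bounds concern worst cases, and the gap in Theorem 1 is small for moderate $Q$ and $\gamma$. The worst-case bias of unweighted stacking, however, does not decrease with $Q$.

We have not determined the $n^{o(1)}$ factors. The rates are shown to be sharp for $\psi$ only; for $\lambda^*$, the lower bound ignores the additional cost of smoothing. A nonparametric censoring hazard and an unknown visit distribution are not treated.

## Supplementary material

Sections A and B prove Theorems 1 and 2. Section C proves (2), Theorem 3 and Corollary 1. Sections D and E prove Theorem 4 and Proposition 1. The constant $C$ may change from line to line and never depends on $n$ or $k$.

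### A. Proof of Theorem 1

Write $c_0=\min c$ and $\varepsilon=\varepsilon_Q(\gamma)$. Note that $\varepsilon\le\tanh(\gamma/2)<1$.

**Upper bound.** Let $\Pi(x)=\sum_{j<Q}a_jx^j$ attain $\varepsilon$, and put

$$
\omega(t)=e^{c_0t}\sum_{j<Q}a_j\prod_{q=1}^j1(S_q<t)\{g(S_q)-c_0\}.
$$

This is observable when $Y(t)=1$. Its mean given $(W,\tau,\tau_c,S_Q)$ is $e^{c_0t}\Pi\{A(t)-c_0t\}$. Since $0\le A(t)-c_0t\le\gamma$, the mean lies between $(1-\varepsilon)e^{A(t)}$ and $(1+\varepsilon)e^{A(t)}$. By (1) and $\alpha\ge\Lambda_L$, the quantity

$$
E\int_{S_Q}^11_B(t,S_Q)\,\omega(t)\{dN(t)-\Lambda_LY(t)\,dt\}
$$

lies between $1-\varepsilon$ and $1+\varepsilon$ times $\int_B(\lambda^*-\Lambda_L)\,d\mu^*$. The same holds with $\Lambda_UY\,dt-dN$ and $\Lambda_U-\lambda^*$. Both quantities are determined by the distribution of the data.

Take two $Q$-equivalent models. Put $u_i=(\lambda_i^*-\Lambda_L)/(\Lambda_U-\Lambda_L)$ and $\varrho=(1+\varepsilon)/(1-\varepsilon)$. As $B$ is arbitrary,

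$$
u_1\,d\mu_1^*\le\varrho\,u_0\,d\mu_0^*,\qquad(1-u_0)\,d\mu_0^*\le\varrho\,(1-u_1)\,d\mu_1^*.
$$

Both measures have positive densities with respect to $\mu$. Multiplying the inequalities for the densities gives $x\le\varrho y$ almost everywhere, where $x=\{u_1(1-u_0)\}^{1/2}$ and $y=\{u_0(1-u_1)\}^{1/2}$. Equivalently, $x-y\le\varepsilon(x+y)$. The Cauchy–Schwarz inequality gives $x+y\le1$, so

$$u_1-u_0=x^2-y^2\le\varepsilon(x+y)^2\le\varepsilon.$$

Interchanging the models completes the upper bound.

**Lower bound.** Fix $0<\delta<1/3$ and an integer $m\ge Q$. Let $x_j=\gamma(1-3\delta)j/m$ for $j=0,\dots,m$. Define $\varepsilon'$ as $\varepsilon$, with the maximum restricted to these points. Thus $\varepsilon'$ is the $\ell^\infty$ distance from $(1,\dots,1)$ to a proper subspace of $\mathbb R^{m+1}$. By duality, there are numbers $\sigma_j$ such that

$$
\sum_j|\sigma_j|=1,\qquad\sum_j\sigma_j=\varepsilon',\qquad\sum_j\sigma_je^{-x_j}\Pi(x_j)=0\quad(\deg\Pi<Q). \tag{4}
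$$

Let $w_0$ minimize $c$ and let $w_1$ maximize it. Draw $J$ with $\Pr(J=j)=|\sigma_j|$, and put $\zeta=\operatorname{sign}\sigma_J$. Independently draw $V\in\{-1,1\}$ with $\Pr(V=1)=e^{\gamma\delta}\Pr(V=-1)$. Split $[2\delta,1-\delta)$ into $m$ equal half-open cells and select $J$ of them uniformly at random. Let $W=w_1$ on the selected cells, and also on $[\delta,2\delta)$ if $V=1$. Let $W=w_0$ elsewhere.

Both $V$ and $\zeta$ can be read from the path before $1-\delta$. Define two models with this covariate law. In both, $\alpha=\Lambda_L$ before $1-\delta$. Afterwards,

$$
\alpha_\pm=\tfrac12(\Lambda_U+\Lambda_L)\pm\tfrac12(\Lambda_U-\Lambda_L)V\zeta.
$$

We show that the models are $Q$-equivalent. They agree for subjects who exit before $1-\delta$. Condition on the landmark times, and let $F$ be any function of the covariate values at those times. We claim that

$$
E\{V\zeta F\,Y(1-\delta)\}=0. \tag{5}
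$$

The conditional mean of $Y(1-\delta)$ given $W$ is a constant times $e^{-\gamma\delta1(V=1)}e^{-x_J}$. If no landmark lies in $[\delta,2\delta)$, then $F$ does not involve $V$, and averaging over $V$ gives (5).

Otherwise, at most $Q-1$ cells contain a landmark. Given $J=j$, the probability that $u$ specified cells are selected and $v$ other specified cells are not is $(j)_u(m-j)_v/(m)_{u+v}$, in falling factorial notation. Hence $E(F\mid V,J=j)$ is a polynomial in $j$ of degree less than $Q$, and (5) follows from (4).

Among subjects at risk at $1-\delta$, the variable $V\zeta$ is thus a fair sign independent of the landmark values. Their later data depend on the past only through $\pm V\zeta$. This proves equivalence.

For $s\in[\delta,2\delta)$ and $t>1-\delta$,

$$
\lambda_\pm^*(t,s,w_1)=\tfrac12(\Lambda_U+\Lambda_L)\pm\tfrac12(\Lambda_U-\Lambda_L)E_\pm(\zeta\mid\tau\ge t,V=1).
$$

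The conditioning multiplies the probabilities of $J$ by factors in $[e^{-\Lambda_U\delta},e^{\Lambda_U\delta}]$, and $E\zeta=\varepsilon'$. Therefore

$$\lambda_+^*-\lambda_-^*\ge(\Lambda_U-\Lambda_L)(\varepsilon'+1-e^{\Lambda_U\delta})$$

on a set of positive $\mu$-measure.

Finally, let $\delta\to0$ and $m\to\infty$, so that the grids become dense in $[0,\gamma]$. The polynomials attaining $\varepsilon'$ are bounded by $2e^\gamma$ on the grids, and so have bounded coefficients. Passing to a convergent subsequence shows that $\liminf\varepsilon'\ge\varepsilon$. ∎

### B. Proof of Theorem 2

Fix $k\ge1$. We construct two models that can be distinguished only through subjects with at least $k$ landmarks.

**Step 1: the covariate.** The gradient of $c$ is nonzero at some interior point $w_0$. Choose $v$ with $0<|v|\le L/3$ such that $w_0+uv$ lies in the cube for $0\le u\le1$ and $u\mapsto c(w_0+uv)$ has derivative at least $1/C$ there. We take

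$$W(t)=w_0+U(t)v,\qquad\alpha(t)=\Lambda_L(\Lambda_U/\Lambda_L)^{U(t)},$$

for a process $U$ with values in $[0,1]$.

Put $h=1/(4k)$, $t_j=1/4+jh$ and $I_j=(t_{j-1},t_j]$, so that $I_1,\dots,I_k$ partition $(1/4,1/2]$. A sign $Z$ is drawn at time $1/2$, with a probability depending on the past that is specified in Step 3. The three cases are as follows.

(a) Let $U=0$ up to time $1/4$. Independently on each $I_j$, with equal probabilities, $U$ is either zero or the symmetric tent of height $h^\beta$. After $1/2$, let $U(t)=(t-1/2)1(Z=-1)$.

(b) Let $U=\Phi(V)$, where $\Phi$ is the standard normal distribution function. The process $V$ is zero up to time $1/4$ and then moves as a standard Brownian motion. If $Z=-1$, it acquires unit drift after $1/2$.

(c) Let $U$ take values in $\{0,1\}$, with $U=0$ up to time $1/4$. Within each $I_j$, it switches state with intensity one until it has switched once. On $(1/2,1]$, it does the same if $Z=-1$ and stays constant if $Z=1$.

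In (a), $|U(t)-U(s)|\le3|t-s|^\beta$. In (b), an increment over an interval of length $x$ has $L^2$ norm at most $2x^{1/2}$, given the past. In (c), it is nonzero with conditional probability at most $x$. So Assumption 2 holds, whatever the conditional law of $Z$.

**Step 2: independent pieces.** Let $\Sigma=\{U(t_0),\dots,U(t_k)\}$, and call the restriction of $U$ to $I_j$ the $j$th piece. In all three cases, the pieces are independent given $\Sigma$. Let $G_j=\int_{I_j}g(u)\,du$, let $G_j'$ be a conditionally independent copy, and put

$$D_j=E(|G_j-G_j'|\mid\Sigma).$$

Let $b$ be the probability of no event in $(1/2,1]$ for an uncensored survivor with $Z=1$, minus that probability for $Z=-1$. It is a function of $U(1/2)$, and this function does not depend on $k$. We need two facts.

1. The event $\{\prod_jD_j>0\}$ has probability at most $h^{\theta k}$, and $b$ has constant sign on it.
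2. There is an event $\mathcal A$, determined by $\Sigma$ and of probability at least $(h^\theta/C)^k$, on which $|b|\ge1/C$ and $D_j\ge h^{1+\beta}/C$ for all $j$.

In (a), take $\mathcal A$ to be the whole space. The tent has area $h^{1+\beta}/2$, and $b$ is a positive constant.

In (b), take $\mathcal A=\{\max_j|V(t_j)|\le1\}$, whose probability is bounded below. Since $\alpha$ is strictly increasing in $V$, the function $b$ is positive and continuous in $V(1/2)$. It remains to bound $D_j$. Given $\Sigma$, the path $V$ on $I_j$ is the sum of three terms: its linear interpolant, a tent of height $\zeta h^{1/2}/2$ with $\zeta$ standard normal, and an independent remainder made of two Brownian bridges. With probability at least $1/C$, the remainder is bounded by one in absolute value. For such a remainder, on $\mathcal A$ and for $|\zeta|\le1$, we have $|V|\le3$ on $I_j$, and hence $\partial G_j/\partial\zeta\ge h^{3/2}/C$. Pairing $\zeta$ with $-\zeta$ gives $E(|G_j-x|\mid\Sigma)\ge h^{3/2}/C$ for every real $x$. The bound on $D_j$ follows.

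In (c), take $\mathcal A$ to be the event that every $I_j$ contains a switch. Its probability is $(1-e^{-h})^k\in[(h/2)^k,h^k]$, and some $D_j$ vanishes outside it. On $\mathcal A$, the value $U(1/2)$ is fixed by the parity of $k$, so $b$ is one of two nonzero constants. Each switch time has conditional density at least $e^{-h}/h$ on $I_j$. Moreover, $G_j$ is affine in that time, with slope at least $1/C$ in absolute value. Thus $D_j\ge h/C$.

**Step 3: separation.** Write $\tilde E$ for expectation given $\Sigma$ and $X>1/2$. Conditioning on $X>1/2$ tilts the law of the $j$th piece by $\exp\{-\int_{I_j}(\alpha+g)\}$. The pieces therefore remain independent, and each density changes by a factor between $1/C$ and $C$. With $G_j'$ now an independent copy under the tilted law, define functions of the path by

$$
\xi_j=\tilde E\{\operatorname{sign}(G_j-G_j')\mid G_j\},\qquad\chi=\prod_{j=1}^k\xi_j.
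$$

Then $|\xi_j|\le1$, and $\xi_j=0$ when $D_j=0$. By symmetry,

$$
\tilde E\xi_j=0,\qquad\tilde E(\xi_je^{G_j})=\tfrac12\tilde E|e^{G_j}-e^{G_j'}|\ge D_j/C. \tag{6}
$$

For $0\le\eta\le1/2$, let $P_\eta$ be the model in which $Z=z$ with probability $(1+\eta z\chi)/2$, given the path up to $1/2$. The law of that part of the path does not depend on $\eta$. By (1),

$$
\psi_\eta-\psi_0=\frac\eta2E\{1(X>1/2)\,e^{A(1/2)}\chi\,b\}
=\frac\eta2e^{A(1/4)}E\Big\{1(X>1/2)\,b\prod_{j=1}^k\tilde E(\xi_je^{G_j})\Big\}.
$$

The last integrand has constant sign by fact 1. Restrict it to $\mathcal A$, and use (6), fact 2 and $\Pr(X>1/2\mid\Sigma)\ge1/C$. Since $(4e)^{-k}/k!\le h^k\le1/k!$, we obtain

$$
|\psi_\eta-\psi_0|\ge\eta\,C^{-k}(k!)^{-\nu}. \tag{7}
$$

**Step 4: information.** For the complete description $(W,Z,\tau,\tau_c)$ of a subject, the likelihood ratio of $P_\eta$ to $P_0$ is $1+\eta Z\chi$. Enlarge the data as follows.

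- If $X\le1/2$, reveal the path up to $X$.
- If $X>1/2$, reveal $\Sigma$, $Z$ and the path after $1/2$. If also $K\ge k$, reveal every piece. If $K<k$, reveal the $j$th piece when a landmark is placed in $I_j$.

Work under $P_0$. For subjects with $X\le1/2$, the sign $Z$ is fair and independent of $\chi$ and of everything revealed. For the other subjects, given the initial disclosures, the hidden pieces are independent and have their tilted laws. Each landmark is chosen from information already revealed and external randomization. By induction over the landmarks, the pieces still hidden keep this joint conditional law.

A subject with $X>1/2$ and $K<k$ always retains a hidden piece, whose $\xi_j$ has conditional mean zero by (6). Taking the conditional expectation of $\prod_i(1+\eta Z_i\chi_i)$, we find that the likelihood ratio of the enlarged data is

$$
\mathcal L=\prod_{i=1}^n\{1+\eta Z_i\chi_i1(X_i>1/2,\ K_i\ge k)\}.
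$$

Fact 1 gives $E\chi^2\le h^{\theta k}\le(k!)^{-\theta}$, and so $E_0\mathcal L^2\le\{1+\eta^2\pi_k(k!)^{-\theta}\}^n$. Choose

$$\eta=\tfrac12\{1+n\pi_k(k!)^{-\theta}\}^{-1/2}.$$

The total variation distance between the two distributions of the data is then at most $\tfrac12(e^{1/4}-1)^{1/2}<1/2$. If $\pi_k=0$, then $\eta=1/2$ and $\mathcal L=1$, so the distributions coincide for all $n$.

**Step 5: conclusion.** The two distributions have common mass at least $1/2$. By the triangle inequality, every estimator of $\psi$ has risk at least $|\psi_\eta-\psi_0|/4$ under one of the models. Insert (7) and maximize over $k$.

For $s\le1/4$, the covariate has a nonrandom value $w^\circ$, so $\lambda^*(t,s,w^\circ)$ is the marginal hazard of $\tau$. The models share $\Pr(\tau>1/2)$. Hence

$$
\int_{1/2}^1|\lambda_\eta^*-\lambda_0^*|(t,s,w^\circ)\,dt\ge|\log\psi_\eta-\log\psi_0|\ge|\psi_\eta-\psi_0|.
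$$

In both models, $\mu^*$ dominates $e^{-\Lambda_U}$ times Lebesgue measure on $[1/2,1]\times[0,1/4]\times\{w^\circ\}$. The same two-point argument, in the $L^1$ norm of this common measure, gives the bound for $\lambda^*$. ∎

### C. Proofs of Theorem 3 and Corollary 1

**The expansion.** Fix $t$ and let $G(u)=\exp\int_u^tg$. Integrating the derivative of $s\mapsto e^{g(u)(s-u)}G(s)$ over $[u,t]$ gives

$$
G(u)=e^{g(u)(t-u)}+\int_u^te^{g(u)(s-u)}\{g(s)-g(u)\}G(s)\,ds.
$$

Start at $u=0$ and substitute this identity into itself repeatedly. The remainder involving $k$ integrals is at most $e^{\max c}\gamma^k/k!$ in absolute value. This proves (2).

Since $c$ is bounded and Lipschitz, Assumption 2 gives, for $s\in\Delta_k$ and $1\le r\le2$,

$$
E\sup_t|H_k(t;s)|^r\le C^{k+1}\prod_{j=1}^k(s_j-s_{j-1})^{r\beta+\theta}\le C^{k+1}(k!)^{-r\beta-\theta}. \tag{8}
$$

The last step uses $\prod_j(s_j-s_{j-1})\le k^{-k}\le1/k!$.

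**Proof of Theorem 3.** Suppose that subject-level variables $T_1,\dots,T_m$ satisfy $\sum_l|T_l|\le T$. The triangle and Cauchy–Schwarz inequalities give

$$
\sum_{l=1}^mE|E_nT_l-ET_l|\le\min\{2ET,\ (mET^2/n)^{1/2}\}. \tag{9}
$$

Apply this separately to each term $k$ of $\omega^{(j)}$. For $\hat\psi$, take $j=0$ and $m=1$. For the occurrences, and again for the exposures, take $j=1$ and $m=|\mathcal P|$. When $\pi_{j+k}>0$, we may use $T=1(K\ge j+k)\sup_t|H_k|/(k!\,\pi_{j+k})$. By (8),

$$
ET\le C^{k+1}(k!)^{-\nu},\qquad ET^2\le C^{k+1}(k!)^{-2\nu+\theta}/\pi_{j+k}.
$$

Averaged over $K$ and $S_{j+1},\dots,S_{j+k}$, the $k$th term of the weight equals $\int_{\Delta_k}H_k(t;s)\,ds$. If $\pi_{j+k}=0$, the term is absent, and by (8) its omission causes a total bias of at most $C^{k+1}(k!)^{-\nu}$.

By (1) and (2), the complete series has targets $\psi$, $\int_B\lambda^*d\mu^*$ and $\mu^*(B)$, respectively. In each case, the expected absolute error, summed over cells where relevant, is therefore at most

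$$
\sum_{k=0}^\infty\frac{C^{k+1}}{(k!)^\nu}\Big\{1+\frac{n\pi_{j+k}}{m(k!)^\theta}\Big\}^{-1/2}. \tag{10}
$$

For $j=0$, the term $k=0$ is bounded by a constant times the term $k=1$. For $j=1$, replace $k!$ by $(k+1)!$, which costs at most a factor $(k+1)^\nu\le4^k$, and shift the index. Enlarging $C$ and summing a geometric series then bounds (10) by $r_{n/m}(C)$. This proves the claim for $\hat\psi$.

For a cell with $\mu^*(B)>0$, let $\bar\lambda_B$ be the $\mu^*$-average of $\lambda^*$ over $B$, and let $\hat\lambda_B$ be the value of $\hat\lambda$ there. We have

$$
\mu^*(B)|\hat\lambda_B-\bar\lambda_B|\le\Big|\hat O(B)-\int_B\lambda^*d\mu^*\Big|+2\Lambda_U|\hat E(B)-\mu^*(B)|.
$$

If $\hat E(B)>0$, this follows from $\hat E(B)|\hat\lambda_B-\bar\lambda_B|\le|\hat O(B)-\bar\lambda_B\hat E(B)|$. Otherwise it follows from $\mu^*(B)\le|\hat E(B)-\mu^*(B)|$. Sum over $B$ and use (10). Finally, averaging over cells is a contraction in $L^1(\mu^*)$ that fixes every $\ell$. Hence $\|\bar\lambda-\lambda^*\|_{\mu^*,1}\le2\inf_\ell\|\ell-\lambda^*\|_{\mu^*,1}$. ∎

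**Proof of Corollary 1.** In (i), the terms $k=1$ and $k=Q+1$ of $r_n(1/C)$ give the lower bound. In $r_n(C)$, each term with $k\le Q$ is at most $e^Cn^{-1/2}$. Each term with $k>Q$ is at most $e^CC^Q(Q!)^{-\nu}$, since $k!\ge Q!(k-Q)!$. The remaining claims follow from $\log Q!\sim y\log n$ and $Q=o(\log n)$.

In (ii), necessity follows from the indistinguishable models in Theorem 2. If every $\pi_k$ is positive, each term of $r_n(C)$ tends to zero and is bounded by $C^k/k!$, so $r_n(C)\to0$. For $\lambda^*$, apply Theorem 3 with $\beta=\theta=0$ and $L=p^{1/2}$, using grids with vanishing mesh and $o(n)$ cells. The approximation error vanishes because continuous functions are dense in $L^1(\mu^*)$.

In (iii), a mean of $\rho$ gives $\pi_k\ge e^{-\rho}\rho^k/k!$. Hence

$$r_n(C)\le n^{-1/2}e^{\rho/2}\max_k(C^2/\rho)^{k/2}(k!)^{-1/2}=O(n^{-1/2}).$$

The term $k=1$ gives the lower bound. ∎

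### D. Proof of Theorem 4

We use the Dirichlet integral

$$
\int_{\Delta_k}\prod_{j=1}^k(s_j-s_{j-1})^{d-1}ds=\frac{\Gamma(d)^k}{\Gamma(dk+1)}\qquad(d>0). \tag{11}
$$

**Lower bound.** The term $k=1$ in Theorem 2 gives $R_n\ge n^{-1/2}/C$. Log-convexity of $\Gamma$ gives $\Gamma(ak+1)\ge(k!)^a$, so (11) implies $\pi_k\le C^k(k!)^{-a}$.

Let $k$ be the smallest positive integer with $(k!)^{a+\theta}\ge n$. Then $k=O(\log n/\log\log n)$, so $C^k=n^{o(1)}$ and $k!=n^{1/(a+\theta)+o(1)}$. Also $n\pi_k(k!)^{-\theta}\le C^k$. This term in Theorem 2 gives $R_n\ge n^{-\nu/(a+\theta)-o(1)}$.

**Upper bound.** Let $\omega_k$ be the $k$th term in (3), set to zero if $K<k$. The first $k$ epochs have density $\prod_jf(s_j-s_{j-1})$ on $\Delta_k$. Thus

$$E(\omega_k\mid W,\tau,\tau_c)=\int_{\Delta_k}H_k(1;s)\,ds.$$

Take $1<r\le2$ such that

$$
d=1+r\beta+\theta-(r-1)(a-1)=a+\theta-r(a-1-\beta)>0.
$$

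The first inequality in (8), the lower bound on $f$, and (11) give

$$E|\omega_k|^r\le C^{k+1}\Gamma(d)^k/\Gamma(dk+1).$$

The $r$th roots of these bounds are summable. Hence $E|\omega|^r$ is bounded uniformly over $\mathcal M(\beta,\theta)$, and $E\{Y(1)\omega\}=\psi$ by (1) and (2).

For independent centred variables and $1\le r\le2$, von Bahr & Esseen (1965) prove $E|\sum_iT_i|^r\le2\sum_iE|T_i|^r$. It follows that

$$E|\hat\psi-\psi|\le C_rn^{-(1-1/r)}.$$

If $a<a^*$, we may take $r=2$. Otherwise, let $r$ increase to $(a+\theta)/(a-1-\beta)\in(1,2]$. Then $1-1/r$ increases to $\nu/(a+\theta)$. ∎

### E. Proof of Proposition 1

We use a slightly earlier covariate value as an instrument for the current one, in the spirit of D'Haultfœuille (2010). Write $c_\vartheta$ for the censoring hazard with parameter $\vartheta$. For small $\delta>0$, let $\mathcal R=\{(s,t):3\delta\le t\le1,\ \delta\le t-s\le2\delta\}$, and define

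$$
\Psi(\vartheta')=\delta^{-1}E\iint_{\mathcal R}\phi\{W(s)\}\big[dN_c(t)-c_{\vartheta'}\{W(t)\}Y(t)\,dt\big]\,ds.
$$

Inside the expectation, $dN_c(t)$ may be replaced by $c_\vartheta\{W(t)\}Y(t)\,dt$. In particular, $\Psi(\vartheta)=0$.

Put $v=\vartheta-\vartheta'$. By the mean value theorem, $c_\vartheta(w)-c_{\vartheta'}(w)$ equals $v^{\mathrm T}\phi(w)$ times a factor in $[1/C,C]$. By Assumption 2, replacing $W(s)$ by $W(t)$ changes $v^{\mathrm T}\Psi(\vartheta')$ by at most $C\delta^{\beta+\theta}|v|^2$. Since $E\{Y(t)\mid W\}\ge1/C$,

$$
v^{\mathrm T}\Psi(\vartheta')\ge\{\kappa/C-C\delta-C\delta^{\beta+\theta}\}|v|^2,
$$

with $C$ independent of $\delta$. Fix $\delta$ small enough that the bracket is positive. Then $|\vartheta'-\vartheta|\le C|\Psi(\vartheta')|$ on $\Theta$.

Let $p_1$ be the subdensity of $S_1$ on $\{K\ge1\}$, and let $p_2$ be that of $(S_1,S_2)$ on $\{K\ge2\}$. They are $\pi_1$ and $\pi_2$ in the uniform scheme, and $f(s)$ and $f(s)f(t-s)$ in the renewal scheme. Both are bounded below for $(s,t)\in\mathcal R$. An unbiased estimator of $\Psi(\vartheta')$ is

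$$
\hat\Psi(\vartheta')=\delta^{-1}E_n\left(\phi\{W(S_1)\}\left[\frac{\int1_{\mathcal R}(S_1,t)\,dN_c(t)}{p_1(S_1)}-\frac{1_{\mathcal R}(S_1,S_2)\,c_{\vartheta'}\{W(S_2)\}Y(S_2)}{p_2(S_1,S_2)}\right]\right),
$$

where a term is zero if a landmark it needs does not exist.

The summands are observable, uniformly bounded and uniformly Lipschitz in $\vartheta'$. For such a class over a bounded Euclidean parameter set, the bracketing maximal inequality gives $E\sup_\Theta|\hat\Psi-\Psi|\le Cn^{-1/2}$ (van der Vaart, 1998, Example 19.7 and Corollary 19.35). A minimizer $\hat\vartheta$ of $|\hat\Psi|$ over $\Theta$ satisfies $|\Psi(\hat\vartheta)|\le2\sup_\Theta|\hat\Psi-\Psi|$. Hence $E|\hat\vartheta-\vartheta|\le Cn^{-1/2}$.

Now compute $\hat\vartheta$ from half of the subjects and use $c_{\hat\vartheta}$ in the weights for the other half. Given $\hat\vartheta$, the bound (8) holds with a constant that is uniform over $\Theta$. The series (2) sums to $\exp\int_0^tc_{\hat\vartheta}\{W(u)\}\,du$, which differs from $e^{A(t)}$ by at most $C|\hat\vartheta-\vartheta|$. The arguments of Sections C and D therefore apply with an additional expected error $Cn^{-1/2}$, which their bounds absorb. ∎
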